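# Where the roof is: the direct causes that the score identifies under latent confounders and mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In additive noise models with latent variables, the score $\nabla\log p$ is known to identify the observed parents of a variable when they are independent of its latent parents. We determine exactly which direct causes are identified by derivatives of the score at a point. First, we find all the constraints that a graph places on these derivatives, jointly over all marginals: they come from one factorization, and everything that it permits is realized by a model. Second, we give a necessary and sufficient graphical criterion for the generic identifiability of an edge. One linear-algebra test on a row of the Hessian of $\log p$ finds every edge that meets the criterion, including edges that are confounded or run parallel to a latent mediator. For any other edge, a graph without it reproduces the derivatives of all marginal scores to any order. Finally, we give a complete algorithm whose cost under latent confounding is exponential only in the size of the largest district, and we show that an exponential worst case is unavoidable.

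## 1 Introduction

Conditional independences determine a causal graph only up to an equivalence class (Spirtes et al., 2000). With additive noise and no latent variables, the graph itself is typically identifiable (Hoyer et al., 2008; Peters et al., 2014), and it can be read from the score (Rolland et al., 2022; Montagna et al., 2023).

Montagna et al. (2025) carried this approach to latent variable models. Their algorithm, AdaScore, looks for a marginal in which the score of a variable is a function of its regression residual. This succeeds when the observed and the latent parents of the variable are d-separated. If even one observed parent is confounded with the variable, all its incoming edges are lost, and the search may visit exponentially many marginals. Other methods orient some confounded edges when the mechanisms are sums of univariate terms (Pham et al., 2026) or the errors are jointly Gaussian (Li et al., 2024). It has remained unknown whether the limits of AdaScore are limits of one criterion or of the score itself.

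We answer this question for all *local* criteria, meaning those that use finitely many derivatives of the marginal scores at a point. Such criteria make no use of the tails of the distribution. They turn out to reach well beyond unconfounded edges, up to a boundary that can be read from the graph.

**Contributions.** *(i)* We prove that a factorization over blocks of the graph accounts for every local constraint on the marginal scores (Theorem 4). *(ii)* We characterize the identifiable direct causes under arbitrary patterns of latent confounders and mediators, and give one test that finds them all (Theorem 7). With confounders only, the earlier condition requires *every* proper observed ancestor of the effect to lie outside its district in the graph of its ancestors. The exact condition is that *at least one* does (Proposition 8). *(iii)* We give a complete algorithm and an exponential lower bound (Propositions 9 and 10).

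Section 2 introduces the model, Sections 3 and 4 state the results, and Section 5 gives examples. Related work and all proofs are in the appendix.

## 2 Model definition

### 2.1 Additive noise models with latent variables

Let $\mathcal G$ be a finite directed acyclic graph with observed nodes $V$ and latent nodes $U$, and let $d=|V|$. Latent nodes may have observed parents. We write $\mathrm{An}(Z)$ for $Z$ together with its ancestors. The parents of each node $i$ are partitioned into a family $\mathcal P_i$ of *groups*, which we regard as part of the graph. A *model* on $\mathcal G$ is a system

$$X_i:=\sum_{P\in\mathcal P_i}f_{iP}(X_P)+N_i,\qquad i\in V\cup U.\tag{1}$$

**Assumption 1.** The noise terms $N_i$ are independent and have positive densities $p_i$. The densities and the mechanisms $f_{iP}$ are smooth, and their derivatives of each order $m\ge1$ are bounded.

We call $\mathcal G$ *separable* if the groups of each observed node are its observed parents and its latent parents, while the parents of each latent node form a single group. Empty groups are omitted. This is the structure studied by Montagna et al. (2025). Singleton groups give the causal additive models of Maeda and Shimizu (2021). Theorems 4 and 7 hold for every choice of groups.

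### 2.2 Marginals and generic models

For nonempty $Z\subseteq V$, let $L_Z$ be the log-density of $X_Z$, so that $\nabla L_Z$ is its score.

**Definition 1 (Blocks).** Call the nodes of $\mathrm{An}(Z)\setminus Z$ *hidden*. Join each node of $\mathrm{An}(Z)$ to each of its hidden parents. A *block* of $Z$ is a connected component $B$ of this undirected graph, divided into its *retained* part $O_B=B\cap Z$ and its hidden part $H_B=B\setminus Z$. Blocks of different sets $Z$ are the same if both parts agree.

Each hidden node reaches $Z$ through hidden nodes, so $O_B\ne\emptyset$. When no latent node has an observed parent, the sets $O_B$ are the usual *districts* of the latent projection onto $Z$.

A group of a node $i\in B$ is *inner* if it does not meet $H_B$, or equivalently if it is contained in $Z$. Let $a_i^B$ be the sum of the mechanisms of the inner groups of $i$. Let $M_B$ consist of the nodes outside $H_B$ that belong to a non-inner group of some node of $B$. Set

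$$\Phi_B(x)=\Big(\big(x_i-a_i^B(x)\big)_{i\in O_B},\ \big(a_i^B(x)\big)_{i\in H_B},\ (x_k)_{k\in M_B}\Big).\tag{2}$$

The next statement is the additive noise form of the district factorization of Tian and Pearl (2002).

**Lemma 2.** *A model determines a smooth function $\psi_B$ for each block $B$, such that for every $Z$,*

$$L_Z=\sum_{B\text{ block of }Z}\psi_B\circ\Phi_B.\tag{3}$$

Fix any point $x\in\mathbb R^V$ for the rest of the paper. Let $J_r$ list the partial derivatives of orders $1,\dots,r$ of each mechanism $f_{iP}$ with $P\subseteq V$ at $x_P$, and of each $\psi_B$ at $\Phi_B(x)$.

**Definition 3.** A *generic set* of models on $\mathcal G$ is a set $\{Q(J_r)\neq0\}$, for some order $r$ and nonzero polynomial $Q$. A statement holds for *generic models* if it holds on such a set.

An edge $k\to j$ between observed nodes of $\mathcal G$ is *locally identifiable* if one can choose an order $r$, and a generic set for every graph with observed nodes $V$, with the following property. Whenever a chosen model on $\mathcal G$ and a chosen model on $\mathcal G'$ have the same derivatives of orders $1,\dots,r$ of all $L_Z$ at $x$, the graph $\mathcal G'$ contains $k\to j$.

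Genericity plays the role that faithfulness plays for conditional independence.

> **Problem definition.** Characterize the locally identifiable edges, and find them without knowing the latent structure, the groups or the noise distributions.

## 3 All the local constraints on the score

To prove that no criterion can find an edge, we need to know every constraint that a criterion might use. The functions $\psi_B$ are logarithms of integrals over scalar variables with additive noise, and different blocks share mechanisms. They might therefore satisfy further differential equations or inequalities. They satisfy none.

**Theorem 4 (Realization).** *For every graph and every order $r$:*

*(i) every real vector of the appropriate length is the vector $J_r$ of some model;*

*(ii) every generic set is open and dense, in the topology of uniform convergence of the mechanisms, the noise densities and each of their derivatives.*

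Let $\Sigma_r(\mathcal G)$ be the set of values that the derivatives of orders $1,\dots,r$ of the family $(L_Z)_{Z\subseteq V}$ can take at $x$. The chain rule in (3) expresses these derivatives as polynomials in $J_r$. By part (i), $\Sigma_r(\mathcal G)$ is the entire image of that polynomial map. In particular, shared blocks and shared mechanisms are the only local links between different marginals.

The proof, in Appendix C.2, lets each hidden node draw a label. The noise densities of the retained nodes suppress all configurations in which the labels disagree. Each factor then becomes a mixture whose components we can choose.

## 4 A complete theory of local identifiability

### 4.1 Warm up: a confounded edge

Consider the separable graph $1\to2\to3$ with a latent common parent of nodes 2 and 3. It implies no conditional independence, and AdaScore leaves the pair $2,3$ unoriented. Equation (3) takes the form

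$$L_V(x)=\psi_0(x_1)+\psi\big(x_2-f_2(x_1),\,x_3-f_3(x_2)\big).$$

The score $\partial_3L_V$ depends on two residuals. Both are unchanged to first order in the direction

$$w=\big(1,\ f_2'(x_1),\ f_3'(x_2)f_2'(x_1)\big),$$

so the third row of the Hessian is orthogonal to $w$ for every $x_3$. If $\psi_{12}\psi_{222}\neq\psi_{22}\psi_{122}$, with subscripts denoting partial derivatives, then $w$ is the only such direction.

Now move the point. We have $\partial_2w=f_3''f_2'\,e_3$, so differentiation in the parent produces the coordinate vector $e_3$. Differentiation in $x_1$ never leaves the plane $w_3=f_3'(x_2)w_2$, which does not contain $e_3$. This separates the parent of node 3 from its other ancestor.

### 4.2 Identifiability with latent confounders and mediators

For $j\in Z$ and $n=|Z|$, define

$$K_j^Z(x)=\ker\big(\partial_j^m\partial_lL_Z(x)\big)_{1\le m\le n,\ l\in Z}\ \subseteq\mathbb R^Z.\tag{4}$$

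This space records the linear relations in the $j$-th row of the Hessian as $x_j$ varies. Say that a block *touches* $j$ if it contains $j$ or a child of $j$.

**Proposition 5.** *For generic models, $K_j^Z$ has constant dimension near $x$. There it consists of the vectors $w$ such that*

- *$D\Phi_B\,w=0$ for every block $B$ of $Z$ that touches $j$, and*
- *$w_P=0$ for every inner group $P\ni j$ of a node of $\mathrm{An}(Z)$.*

For $k\in Z\setminus\{j\}$, choose a smooth basis of $K_j^Z$ near $x$ and let

$$W_{jk}^Z=\operatorname{span}\{\partial_k^mw(x):\ w\text{ in the basis},\ 0\le m<n\}.$$

By Leibniz's rule, this span contains the same derivatives of every smooth section of $K_j^Z$, so it does not depend on the basis. It is determined by the derivatives of $L_Z$ of order at most $2n$ at $x$. Our test for the edge $k\to j$ is

$$e_j\in W_{jk}^Z.\tag{5}$$

We now describe the edges that pass it. Let $Z_j=\mathrm{An}(j)\cap V$, and let $B_j$ be the block of $Z_j$ containing $j$.

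**Definition 6 (Free edges).** Let $\Gamma_j$ be the graph on $\mathrm{An}(j)$ that keeps the edge $l\to i$ when $i\in B_j$ and $l$ lies in a fully observed group of $i$. Put

$$S_j=Z_j\setminus B_j,\qquad T_j=H_{B_j}\cup M_{B_j}.$$

Let $\nu(T)$ be the largest number of vertex-disjoint directed paths in $\Gamma_j$ from $S_j$ to $T$, with paths of length zero allowed. A node $l\in Z_j$ is *free for $j$* if

$$\nu(T_j\cup\{l\})>\nu(T_j).$$

An edge $k\to j$ is *free* if the group of $j$ containing $k$ is fully observed and contains a node that is free for $j$.

Intuitively, $l$ is free if variation from outside $B_j$ can move it without disturbing any latent variable of $B_j$. This can be checked by two maximum flow computations.

**Theorem 7 (Main theorem).** *For generic models and distinct $j,k\in V$,*

$$e_j\in W_{jk}^Z\ \text{ for some }Z\quad\Longleftrightarrow\quad k\to j\ \text{ is a free edge},$$

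*and in that case $Z=Z_j$ works. Moreover, an edge is locally identifiable if and only if it is free.*

The proof is in Appendix C.4. For an edge that is not free, we reroute its group through a new latent node, and show that the closure of $\Sigma_r(\mathcal G)$ is unchanged for every $r$. This operation preserves both the separable class and the causal additive class, so the converse holds within each.

Without mediators, the criterion simplifies and the converse becomes stronger.

**Proposition 8 (Latent confounders).** *Let $\mathcal G$ be separable, suppose that no latent node has an observed parent, and let $j\in V$ have an observed parent.*

*(i) If some observed ancestor of $j$ lies outside $B_j$, then all edges from observed nodes into $j$ are free.*

*(ii) Otherwise, there is a graph $\tilde{\mathcal G}$ of the same kind in which $j$ has no proper observed ancestor, and $\Sigma_r(\tilde{\mathcal G})=\Sigma_r(\mathcal G)$ for every $r$.*

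**Connections to AdaScore.** If the observed and latent parents of $j$ are d-separated in a separable graph, then the edges from its observed parents are free (Appendix C.5). For generic models, Theorem 7 therefore recovers the edges of the nonlinear case of Proposition 4 in Montagna et al. (2025). Both of their criteria can be seen in (4). A Hessian entry that vanishes identically puts $e_k$ in $K_j^Z$, and a score that depends on one residual gives the matrix rank at most one. The additional edges come from the intermediate ranks.

**Connections to the do-calculus.** In case (i) of Proposition 8, the effect on $X_j$ of intervening on $S_j$ is nonparametrically identifiable given the graph (Tian and Pearl, 2002). In case (ii), the observed ancestors of $j$ contain a spanning C-tree rooted at $j$, so no intervention on a nonempty set of proper ancestors has a nonparametrically identifiable effect on $X_j$ (Shpitser and Pearl, 2008). The parents of $j$ are thus locally identifiable exactly when at least one such effect is identifiable by the do-calculus.

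### 4.3 A complete algorithm

For separable graphs, a positive test reveals all observed parents of a node and shows that the node can be removed.

> **Algorithm 1**
> 1. Set $Z\leftarrow V$.
> 2. While some $j\in Z$ passes (5) for some $k$, output $k\to j$ for all such $k$ and remove $j$ from $Z$.
> 3. Join $k,l\in Z$ when $\partial_k\partial_lL_Z(x)\ne0$. Run (5) on every subset of each connected component, and output the edges that pass.

**Proposition 9.** *For generic models on a separable graph, Algorithm 1 outputs exactly the free edges. It uses polynomially many derivative values, arithmetic operations and zero tests per marginal.*

*If no latent node has an observed parent, it uses at most $d+d2^c$ marginals, where $c$ is the size of the largest district. If in addition some observed node has no parents and is an ancestor of all observed nodes, then Step 2 finds every edge between observed nodes with $d$ marginals.*

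Some exponential search is necessary, even for the edges that AdaScore targets.

**Proposition 10.** *For $d\ge2$ there is a family of separable graphs with two latent confounders, and a node $j$ whose observed and latent parents are d-separated in each, with the following property. Consider a deterministic algorithm that adaptively chooses marginals and reads their log-density derivatives at $x$ up to any fixed order. If it finds the observed parents of $j$ for generic models on these graphs, then it reads at least $2^{d-1}-2$ marginals in the worst case.*

## 5 Examples

Table 1 applies Definition 6 to some separable graphs with one latent node $u$.

| Graph | Edge | Condition of Montagna et al. (2025) | Locally identifiable |
|---|---|---|---|
| $1\to2\leftarrow u$ | $1\to2$ | ✓ | ✓ |
| $1\to2$, $\ 1\leftarrow u\to2$ | $1\to2$ | ✗ | ✗ |
| $1\to2\to3$, $\ 2\leftarrow u\to3$ | $2\to3$ | ✗ | ✓ |
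| the preceding graph with $1\to3$ | $2\to3$ | ✗ | ✓ |
| $1\to2\to3$, $\ 1\leftarrow u\to3$ | $2\to3$ | ✗ | ✓ |
| $1\to2$, $\ 1\to u\to2$ | $1\to2$ | ✗ | ✗ |
| $1\to3\leftarrow2$, $\ 1\to u\leftarrow2$, $\ u\to3$ | $1\to3$ | ✗ | ✓ |

*Table 1: The earlier sufficient condition and the exact criterion.*

The fourth row shows that the outside ancestor need not satisfy an exclusion restriction. In the last row, the two causes can move along a level set of the mediator's mechanism, which exposes their direct effect.

## 6 Conclusion

The factorization (3) contains all local constraints on the marginal scores, and the free edges are exactly the direct causes that these constraints identify.

The result has three limits. The converse concerns local criteria, so assumptions on tails or on the independence of residuals may identify further edges. The guarantees are generic, and linear mechanisms or jointly Gaussian errors can fall in the exceptional set. Finally, the work is theoretical. Appendix D shows that a sample version is consistent, but we report no experiments, and estimating the spaces (4) well at moderate sample sizes remains open.

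## A Related works

**Causal discovery with the score.** Zeros of the Hessian of the log-density characterize conditional independence (Lin, 1997; Spantini et al., 2018). The sink removal in Algorithm 1 follows Rolland et al. (2022), and its combination with a subset search follows Montagna et al. (2025), the closest work to ours. Qiu et al. (2026) use a conditional rank condition on the Hessian under hard selection. Li et al. (2026) relate the rank of a cross-Hessian block to the dimension of a latent separator, when conditional scores are affine in the latent variables.

**Causal discovery with latent variables.** Maeda and Shimizu (2021) and Pham et al. (2026) use independence of residuals in causal additive models, and the latter give sufficient conditions for some confounded edges. Ashman et al. (2023) assume that confounded pairs are not adjacent. Li et al. (2024) use Gaussian errors and a growth condition, and Zou et al. (2026) use heteroscedasticity in linear models. Theorem 4 has a counterpart in Evans (2018), who shows that the nested Markov property gives all equality constraints on discrete observed variables.

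**Control functions.** Moving a cause while holding its residual fixed, as in Section 4.1, is the control function idea (Newey et al., 1999). Matzkin (2015) and Berry and Haile (2018) identify simultaneous equations from derivatives of log-densities. In those works the exogenous variables and the exclusion restrictions are given.

## B Useful results

We treat the entries of $J_m$ as indeterminates and write $\mathbb F_m$ for the field of real rational functions in them. Any finite collection of identities and ranks computed over these fields stays valid on a generic set. Since $J_m$ is continuous in the base point, it also stays valid near $x$. Kernels below are taken over these fields unless they are evaluated at a point.

**Lemma 11** (Lindström, 1973; see Sullivant et al., 2010). *Give the edges of a directed acyclic graph distinct indeterminate weights. Let $\Pi_{is}$ be the sum, over directed paths from $s$ to $i$, of the products of their weights. Then $\operatorname{rank}\Pi_{T,S}$ is the largest number of vertex-disjoint directed paths from $S$ to $T$.*

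**Lemma 12.** *Finitely many nonempty semialgebraic sets with the same closure have a common point.*

*Proof.* A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim\overline E$ (Bochnak et al., 1998, Section 2.8). Finitely many such differences cannot cover $\overline E$. ∎

We apply this to polynomial images of sets $\{Q\neq0\}$. These are semialgebraic by the Tarski–Seidenberg theorem, and dense in the full image by continuity.

**Lemma 13.** *(a) A node $l\in Z_j$ is free for $j$ if and only if some $w\in\ker D\Phi_{B_j}$ has $w_l\ne0$.*

*(b) Let $j\in\mathrm{An}(Z)$ be observed, and let $B$ be the block of $Z$ containing it. If some $w\in\ker D\Phi_B$ has $w_l\ne0$, where $l\in Z\cap Z_j$, then $l$ is free for $j$.*

*Proof.* For $k\in P\subseteq V$, give the edge $k\to i$ the weight $\beta_{ik}=\partial_kf_{iP}$.

(a) Let $\Pi$ be the path matrix of $\Gamma_j$. The rows of $D\Phi_{B_j}$ indexed by retained nodes say that $w_i=\Pi_{i,S_j}w_{S_j}$ for $i\in Z_j$. The other rows then say that $\Pi_{T_j,S_j}w_{S_j}=0$. A solution with $w_l\ne0$ exists exactly when adding row $l$ raises the rank of $\Pi_{T_j,S_j}$. Apply Lemma 11.

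(b) Extend $w$ by zero outside $Z$. For each $i\in B$, the vector $w$ vanishes on every group of $i$ that is not contained in $Z$. Hence

$$w_i=\sum_{P\in\mathcal P_i,\,P\subseteq Z}\ \sum_{k\in P}\beta_{ik}w_k=\sum_{P\in\mathcal P_i,\,P\subseteq V}\ \sum_{k\in P}\beta_{ik}w_k,$$

where all three expressions are zero if $i$ is hidden. Every node hidden for $Z_j$ is a latent ancestor of $j$, and is therefore hidden for $Z$. Thus $B_j\subseteq B$. For $i\in B_j$, the groups that are inner for $Z_j$ are those contained in $V$, and $w$ vanishes on the others. The restriction of $w$ to $Z_j$ therefore lies in $\ker D\Phi_{B_j}$, and (a) applies. ∎

## C Proofs of theoretical results

### C.1 Proof of Lemma 2

For $i\in B$, let $b_i(u,z)$ be the sum of the mechanisms of its non-inner groups, as a function of $u\in\mathbb R^{H_B}$ and $z\in\mathbb R^{M_B}$. For $y\in\mathbb R^B$, define

$$F_B(y,z)=\int\prod_{i\in O_B}p_i\big(y_i-b_i(u,z)\big)\prod_{h\in H_B}p_h\big(u_h-y_h-b_h(u,z)\big)\,du.\tag{6}$$

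In the joint density of $X_{\mathrm{An}(Z)}$, hidden variables of different blocks occur in disjoint sets of factors. Integrating them out gives (3) with $\psi_B=\log F_B$.

A triangular change of variables gives

$$F_B(y,z)=\mathbb E\prod_{i\in O_B}p_i\big(y_i-b_i(u,z)\big),\qquad u_h=y_h+b_h(u,z)+N_h,\tag{7}$$

where the $u_h$ are computed in topological order. By Assumption 1, each derivative of the integrand in $(y,z)$ is bounded. Hence $F_B$ is smooth and positive. ∎

We also record a continuity property. Suppose that the mechanisms and densities converge uniformly together with each derivative. The densities then converge in $L^1$ by Scheffé's lemma, and the derivatives of the integrand in (7) converge boundedly. So the derivatives of $F_B$ converge, also at converging base points.

### C.2 Proof of Theorem 4

**Part (i).** We prove a little more: the mechanisms can be made equal to any given ones outside a compact set, and each density can be a convolution with a Gaussian.

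Translate the variables so that $x=0$. The mechanisms of fully observed groups will vanish at the origin, so $\Phi_B(0)=0$. Let $E_B$ be the affine space of polynomials in $(y,z)$ of degree at most $r$ with constant term 1. Prescribing the derivatives of $\psi_B$ amounts to prescribing the Taylor polynomial $\tau_B^*\in E_B$ of $F_B/F_B(0)$.

*Step 1: elementary functions.* Fix a block $B$. For each $h\in H_B$, choose a child $\mathrm{next}(h)\in B$. For each $k\in M_B$, choose a node $\mathrm{next}(k)\in B$ that has $k$ in a non-inner group. Following these arrows until they first arrive in $O_B$ assigns each coordinate $y_h$ and $z_k$ to a retained node. Assign $y_i$ to $i$ for $i\in O_B$.

Call a function *elementary* if it has the form $\prod_{i\in O_B}\varphi_i(\ell_i)$. Here $\varphi_i$ is a polynomial with $\varphi_i(0)=1$, and $\ell_i$ is a linear form in the coordinates assigned to $i$, with coefficient 1 on $y_i$ and nonzero coefficients on the others.

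The Taylor polynomials of the elementary functions have convex hull $E_B$. Otherwise, some linear functional $\Lambda$ that is not constant on $E_B$ would be bounded below on them. For fixed forms $\ell_i$, its value is affine in each $\varphi_i$ separately. An affine function that is bounded below is constant, so $\Lambda(\prod_i\ell_i^{m_i})=0$ whenever $1\le\sum_im_i\le r$. Expanding in the coefficients of the $\ell_i$ shows that $\Lambda$ vanishes on every nonconstant monomial, a contradiction.

Take a simplex in $E_B$ that contains the closed unit ball around $\tau_B^*$, and write its vertices as convex combinations of elementary Taylor polynomials. Barycentric coordinates give finitely many elementary functions $g_\lambda=\prod_i\varphi_{i,\lambda}(\ell_{i,\lambda})$ and continuous convex weights $c_\lambda(\tau_B)$ such that

$$\sum_\lambda c_\lambda(\tau_B)\,g_\lambda=\tau_B\quad\text{up to order }r\tag{8}$$

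for all $\tau_B$ in that ball. We call the indices $\lambda$ the *labels* of $B$. Different blocks have disjoint sets of labels, and $B_\lambda$ denotes the block of $\lambda$.

*Step 2: mechanisms.* For every label $\lambda$ and every $h\in H_{B_\lambda}$, choose a number $\alpha_{h,\lambda}>|V\cup U|+2$. Choose all these numbers linearly independent over $\mathbb Q$. A *labeling* of $B$ gives each $h\in H_B$ a label $\lambda(h)$, possibly of another block, for which $\alpha_{h,\lambda(h)}$ is defined.

Provisionally, let each mechanism be the sum of its arguments. Run the recursion in (7) with $(y,z)=0$ and $N_h=\alpha_{h,\lambda(h)}$. Then

$$b_i=\sum_{h\in\mathrm{up}_B(i)}n_{hi}\,\alpha_{h,\lambda(h)}.\tag{9}$$

Here $n_{hi}$ counts the directed paths of positive length from $h$ to $i$ whose nodes other than $i$ lie in $H_B$, and $\mathrm{up}_B(i)=\{h:n_{hi}>0\}$. By rational independence, the number $b_i$ determines the set $\mathrm{up}_B(i)$ and the labels on it.

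Over all blocks and labelings, each mechanism is evaluated at finitely many points. We keep its values at these points and at the origin, which preserves (9). We then prescribe two kinds of germs.

- If $P\subseteq V$, give $f_{iP}$ the required derivatives at the origin.
- Let $\lambda$ be a label and $P$ a non-inner group of $i\in B_\lambda$. Make $f_{iP}$ affine near the point reached under the constant labeling $\lambda$ of $B_\lambda$. Its slope in the argument $k\in P$ is a number $\gamma_{k,\lambda}$ if $\mathrm{next}(k)=i$, and zero otherwise.

The point for $\lambda$ is nonzero, and its coordinates are integer combinations of the numbers $\alpha_{\cdot,\lambda}$. So these prescriptions concern distinct points.

Under the constant labeling $\lambda$, for $i\in O_{B_\lambda}$ and small $(y,z)$, the expression $y_i-b_i$ is affine. Apart from $y_i$, each coordinate assigned to $i$ has as coefficient minus the product of the slopes along its route. Choosing the slopes successively, starting next to $i$, we obtain

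$$y_i-b_i=-t_{i,\lambda}+\ell_{i,\lambda}(y,z),\tag{10}$$

where $t_{i,\lambda}\ge0$ is the value (9).

All prescribed values are nonnegative. We can therefore take the mechanisms smooth, compactly supported and bounded below by $-1$.

*Step 3: noise.* For $i\in O_{B_\lambda}$, let $\pi_{i,\lambda}\ge0$ be a smooth function equal to $\varphi_{i,\lambda}(\cdot+t_{i,\lambda})$ near $-t_{i,\lambda}$. Give it a support so small that it contains no other value $-b_i$ arising in (9). For one fixed retained node of each block $B$, multiply the functions $\pi_{i,\lambda}$ of its labels by $c_\lambda(\tau_B)$. Let $\omega_\delta$ be a smooth probability density supported in $(-\delta,\delta)$, with $\delta<1$, and set

$$p_i=\sum_{\lambda:\ i\in H_{B_\lambda}}\kappa^{|B_\lambda|}\,\omega_\delta(\cdot-\alpha_{i,\lambda})\ +\ \eta\sum_{\lambda:\ i\in O_{B_\lambda}}\pi_{i,\lambda},\qquad\kappa,\eta>0.\tag{11}$$

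Nodes that lie in no block get Gaussian noise. Normalizing the $p_i$ multiplies each $F_B$ by a constant, so we may leave them unnormalized.

When all coordinates of $(y,z)$ are at most 1 in absolute value, the hidden variables stay in a fixed bounded set. Outside a large ball, we may therefore join the mechanisms smoothly to any given ones without changing $F_B$ near 0. Also $y_i-b_i\le|V\cup U|+1$, so retained nodes see only the second sum in (11).

*Step 4: the factors.* As $\eta,\delta\to0$, the derivatives of $\eta^{-|O_B|}F_B$ at 0 converge to those of

$$\sum_{\text{labelings of }B}\ \prod_{h\in H_B}\kappa^{|B_{\lambda(h)}|}\ \prod_{i\in O_B}\ \sum_\lambda\pi_{i,\lambda}(y_i-b_i).\tag{12}$$

A labeling contributes near 0 only if, for every $i\in O_B$, its value (9) equals $t_{i,\lambda_i}$ for some label $\lambda_i$ with $i\in O_{B_{\lambda_i}}$.

If $H_B=\emptyset$, then $B=\{i\}$, and $t_{i,\lambda}=0$ holds exactly for the labels of $B$. In this case (12) is the left side of (8).

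Suppose $H_B\ne\emptyset$. Each $\mathrm{up}_B(i)$ with $i\in O_B$ is then nonempty, and a contributing labeling equals $\lambda_i$ on it. These sets cover $H_B$. Each edge between hidden nodes lies within one of them, and so do all hidden parents of any one retained node. Since $B$ is connected, all $\lambda_i$ equal a single label $\lambda$. It follows that $H_B\subseteq H_{B_\lambda}$ and $O_B\subseteq O_{B_\lambda}$, so either $B_\lambda=B$ or $|B_\lambda|>|B|$.

In both cases, (8) and (10) show that the Taylor polynomial of (12) is

$$\kappa^{|B||H_B|}\big(\tau_B+O(\kappa)\big).$$

*Step 5: exact attainment.* Choose $\kappa$ small, and then $\eta$ and $\delta$ small. Convolve each density with a sufficiently narrow Gaussian, using the continuity noted in C.1, and normalize. The result satisfies Assumption 1. All the limits are uniform in $\tau=(\tau_B)_B$, because the unnormalized factors are polynomials in the weights $c_\lambda\in[0,1]$.

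Let $\Psi(\tau)$ be the resulting family of Taylor polynomials of the functions $F_B/F_B(0)$. The map $\Psi$ is continuous on the product of the unit balls, and it moves each component by less than 1. So $\tau\mapsto\tau^*+\tau-\Psi(\tau)$ maps this product into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(\tau)=\tau^*$.

**Part (ii).** Openness follows from the continuity noted in C.1.

For density, take a model $\theta$. After a small perturbation, its densities are Gaussian convolutions. By part (i), there is a model $\theta^*$ with $Q(J_r(\theta^*))\ne0$, whose densities are Gaussian convolutions and whose mechanisms equal those of $\theta$ outside a compact set. Interpolate mechanisms and densities linearly, $\theta_s=(1-s)\theta+s\theta^*$. Then $\theta_s\to\theta$ as $s\to0$.

Let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma^2$. For all $m$ and $R$ there is a constant $C$ such that, for any probability measure $\mu$,

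$$|(\mu*\phi_\sigma)^{(m)}(t+\zeta)|\le C\,(\mu*\phi_{2\sigma})(t)\qquad(t\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le R).$$

Evaluate (6) for $\theta_s$ near its base point. The argument of each density differs from its value at $s=0$ by $s$ times a bounded function. For complex $s$ in a bounded set, the integrand and its derivatives in $(y,z)$ are therefore dominated by a multiple of an integrand of the form (6), with fixed mechanisms and bounded integrable densities. That function is integrable, as one sees by integrating the hidden variables in reverse topological order.

Hence the derivatives of $F_B$ at the base point are entire in $s$. Since $F_B>0$ for $s\in[0,1]$, the function $Q(J_r(\theta_s))$ is analytic near $[0,1]$. It is nonzero at 1, so it has only finitely many zeros in $[0,1]$. ∎

### C.3 Proof of Proposition 5

Let $\bar K$ be the space described in the statement.

Take $w\in\bar K(x)$. Along the line $x+te_j$, the matrix $D\Phi_B$ changes only through inner groups containing $j$, and $w$ vanishes on these. So $D\Phi_B(x+te_j)w=0$ for all $t$ and all blocks touching $j$. The other blocks do not involve $x_j$. By (3), the directional derivative $\partial_wL_Z(x+te_j)$ is constant in $t$. Hence $\bar K\subseteq K_j^Z$, for all values of the indeterminates.

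For the converse, let $K^{(m)}$ be the kernel of the first $m$ rows of (4), with $K^{(0)}$ the whole space. If $K^{(m-1)}\ne\bar K$, choose $w\in K^{(m-1)}\setminus\bar K$ with entries in $\mathbb F_m$. Put $v_B=\partial_j\Phi_B$, which is nonzero when $B$ touches $j$. By the chain rule, row $m$ applied to $w$ equals

$$\sum_BD^{m+1}\psi_B[v_B,\dots,v_B,D\Phi_Bw]+\sum_{\substack{(i,P)\text{ inner}\\ j\in P}}\rho_i\sum_{l\in P}w_l\,\partial_l\partial_j^mf_{iP}+(\text{an element of }\mathbb F_m).$$

Here $\rho_i\ne0$ is, up to sign, a first derivative of the function $\psi_B$ of the block containing $i$.

This expression is affine in the indeterminates of order $m+1$, and different blocks and groups involve different ones. Since $w\notin\bar K$, there are two possibilities. Either $w_P\neq0$ for a group in the second sum, or $D\Phi_Bw\neq0$ for a block touching $j$. A symmetric product of nonzero vectors is nonzero, so in both cases some coefficient is nonzero. Thus $w\notin K^{(m)}$.

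The dimension therefore drops at each step until $\bar K$ is reached, and $K^{(n)}=\bar K$. On a generic set, the ranks keep their generic values near $x$. ∎

### C.4 Proof of Theorem 7

We first analyze a single marginal.

**Lemma 14.** *Let $B$ be the block of $Z$ containing $j$. For generic models, $e_j\in W_{jk}^Z$ if and only if*

*(a) $j$ has no proper descendant in $Z$, and*

*(b) $k$ lies in a group $P\subseteq Z$ of $j$, and some $w\in\ker D\Phi_B$ has $w_P\ne0$.*

*Proof.* If (a) fails, then $j$ has a child in $\mathrm{An}(Z)$. Either $j$ lies in an inner group of that child, or $j\in M_{B'}$ for the child's block $B'$. In both cases Proposition 5 gives $w_j=0$ on $K_j^Z$ near $x$. So $e_j\notin W_{jk}^Z$.

Assume (a). Then $K_j^Z=\ker D\Phi_B$, and every $w$ in this space satisfies $w_j=\nabla a_j^B\cdot w$.

Suppose (b) fails. Let $a$ be the sum of the mechanisms of the inner groups of $j$ that do not contain $k$. Then $w_j=\nabla a\cdot w$ on $K_j^Z$ near $x$. The covector $e_j-\nabla a$ is constant in $x_k$, so it annihilates $W_{jk}^Z$. Its value on $e_j$ is 1, and hence $e_j\notin W_{jk}^Z$.

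Suppose (b) holds. The coordinates of $\Phi_B$ other than $x_j-a_j^B$ involve neither $x_j$ nor the mechanisms of $j$. In the kernel of their Jacobian, choose a vector $\bar w$ indexed by $Z\setminus\{j\}$, with $\bar w_P\neq0$, whose entries are polynomials in the first derivatives of the other mechanisms. Appending $w_j=\nabla a_j^B\cdot\bar w$ gives a smooth section $w$ of $K_j^Z$.

Let $q$ be the least integer for which there is a relation

$$\partial_k^q\bar w=\sum_{m<q}c_m\,\partial_k^m\bar w$$

over the field generated by the derivatives of those other mechanisms. Since $\bar w$ is nonzero and has $n-1$ entries, $1\le q\le n-1$. Then $\partial_k^qw-\sum_{m<q}c_m\partial_k^mw=\chi e_j$, where

$$\chi=\sum_{l\in P}\bar w_l\,\partial_l\partial_k^qf_{jP}+(\text{terms with no derivative of }f_{jP}\text{ of order }q+1).$$

The displayed derivatives are distinct indeterminates and $\bar w_P\neq0$. So $\chi\neq0$, and $e_j\in W_{jk}^Z$ generically. ∎

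**The test finds exactly the free edges.** If (5) holds for some $Z$, then Lemma 14 and Lemma 13(b) show that $k\to j$ is a free edge. If $k\to j$ is free, then Lemma 13(a) shows that $Z_j$ satisfies both conditions of Lemma 14.

The test is the same for all graphs and uses derivatives of order at most $2d$. Free edges are therefore locally identifiable.

**Other edges are not locally identifiable.** Suppose $k\to j$ is not free, and let $P$ be its group. Form $\tilde{\mathcal G}$ by removing the edges from $P$ to $j$, adding a latent node $u$ with the single group $P$, and adding $u\to j$. Among the parents of $j$, place $u$ either in a fully latent group or in a group of its own. We identify $f_{uP}$ with $f_{jP}$.

For every $Z$, the blocks in $\tilde{\mathcal G}$ are those in $\mathcal G$, except that the block containing $j$ gains the hidden node $u$. This gives a bijection $B\mapsto\tilde B$ that does not depend on $Z$. There are three cases.

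- If $j\notin B$, then $\Phi_{\tilde B}=\Phi_B$.
- If $j\in B$ and $P$ is not inner, then $\Phi_{\tilde B}=(\Phi_B,0)$.
- If $j\in B$ and $P$ is inner, then $\Phi_{\tilde B}$ is an invertible linear image of $(\Phi_B,f_{jP})$.

Every function of $\Phi_B$ is thus a function of $\Phi_{\tilde B}$. Theorem 4(i) gives $\Sigma_r(\mathcal G)\subseteq\Sigma_r(\tilde{\mathcal G})$.

In the third case $P$ is fully observed, so none of its members is free for $j$. By Lemma 13(b), $w_P=0$ on $\ker D\Phi_B$. For generic first derivatives of the mechanisms, this holds near $x$, where $D\Phi_B$ has constant rank. By the constant rank theorem, $f_{jP}$ is then a smooth function of $\Phi_B$ near $x$, and so is every smooth function of $\Phi_{\tilde B}$. Theorem 4(i) and continuity give $\Sigma_r(\tilde{\mathcal G})\subseteq\overline{\Sigma_r(\mathcal G)}$.

Now choose any generic sets for the two graphs and any order $r$. Increase $r$, if needed, so that both sets are defined in terms of $J_r$. By Theorem 4(i), their images in $\Sigma_r(\mathcal G)$ and $\Sigma_r(\tilde{\mathcal G})$ are semialgebraic sets with the same closure. They intersect by Lemma 12. So two chosen models agree in all marginal derivatives up to order $r$, although $\tilde{\mathcal G}$ has no edge $k\to j$. ∎

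### C.5 Proof of Proposition 8 and comparison with AdaScore

**Part (i).** Here $M_{B_j}=\emptyset$, and no edge of $\Gamma_j$ enters a latent node. So $\nu(T_j)=0$, and a node is free exactly when it can be reached from $S_j$ in $\Gamma_j$. A directed path from $S_j$ to $j$ consists of observed nodes, and from its last node outside $B_j$ onward it lies in $\Gamma_j$. The parent of $j$ on this path is therefore free. All observed parents of $j$ share its group.

**Part (ii).** Let $A=\mathrm{An}_{\mathcal G}(j)$. Every block contains a retained node, so $A=B_j$. Thus $A$ is connected by the edges that leave its latent nodes, and each observed node of $A$ has a latent parent. Form $\tilde{\mathcal G}$ by replacing the parents of $j$ with all latent nodes of $A$, as one group.

If $j\notin\mathrm{An}(Z)$, the two graphs have the same blocks and the same maps $\Phi_B$. Suppose $j\in\mathrm{An}(Z)$. A node outside $A$ has the same parents in both graphs, and it is an ancestor of $Z$ in both or in neither. In $\mathcal G$, the set $A$ lies in one block $B$. In $\tilde{\mathcal G}$, the set $A\cap\mathrm{An}_{\tilde{\mathcal G}}(Z)$ lies in one block $\tilde B$, because its latent nodes are joined to $j$ and each of its observed nodes has a latent parent. All other blocks coincide.

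We have $O_{\tilde B}=O_B$ and $B=\tilde B\cup A$. Also, $H_{\tilde B}$ consists of the nodes of $H_B$ that reach $O_B$ in $\tilde{\mathcal G}$ through $H_B$. So $B$ and $\tilde B$ determine each other, independently of $Z$.

Nodes outside $A$ contribute the same coordinates to $\Phi_B$ and $\Phi_{\tilde B}$. In either graph, the coordinates contributed by nodes of $A$ depend only on $x_{Z\cap A}$. They include the residuals of all nodes of $Z\cap A$, which form a triangular diffeomorphism of $\mathbb R^{Z\cap A}$. Hence each of $\Phi_B$ and $\Phi_{\tilde B}$ is a smooth function of the other. Theorem 4(i) gives $\Sigma_r(\tilde{\mathcal G})=\Sigma_r(\mathcal G)$. ∎

**The earlier condition implies freeness.** Let $\mathcal G$ be separable. Let $C$ consist of the latent parents of $j$ and their ancestors. The d-separation condition says that $C$ contains no observed parent of $j$ and no ancestor of one. Then no joining edge of Definition 1, for $Z_j$, leaves $C\cup\{j\}$. So $B_j\subseteq C\cup\{j\}$.

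An observed parent $l$ therefore lies in $S_j\setminus T_j$. Its only outgoing edge in $\Gamma_j$ goes to $j$, which has no outgoing edge there and is not in $T_j$. No path to $T_j$ uses $l$, and adding the path of length zero at $l$ shows that $l$ is free.

## D Algorithm

### D.1 Proof of Proposition 9

Every output edge is free by Theorem 7. In a separable graph the observed parents of $j$ form one group. By Lemma 14, a node removed in Step 2 has all these parents reported, and it has no proper descendant in $Z$. So $Z$ stays closed under taking observed ancestors.

Suppose $k$ reaches $l$ by a directed path whose interior nodes are hidden, where $k,l\in Z$. The block $B$ of $l$ touches both. Thus $\partial_k\partial_lL_Z$ contains the nonzero term $D^2\psi_B[\partial_k\Phi_B,\partial_l\Phi_B]$, and no other term involves second derivatives of $\psi_B$. For each remaining $j$, the set $Z_j$ therefore lies in one component of Step 3, and all remaining free edges are found.

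To compute $W_{jk}^Z$, select a largest invertible submatrix of (4) at $x$. Use it to solve for a kernel basis at $x+te_k$, as a power series modulo $t^n$. This takes $O(n^3)$ derivative values and polynomially many operations.

Now suppose that no latent node has an observed parent. Since $Z$ is closed under observed ancestors, each $\Phi_B$ consists of the residuals of $O_B$ and zeros. At the end of Step 2, let $j$ have no proper descendant in $Z$, and let $B$ be its block. We claim that $Z_j\subseteq O_B$. Otherwise, some path to $j$ starts outside $B$ and then stays in $O_B$. Perturb its first node and propagate the perturbation while fixing the residuals of $O_B$. This gives a vector of $\ker D\Phi_B$ that is nonzero on a parent of $j$. By Lemma 14, Step 2 would not have stopped.

Every edge within $Z$ lies in such a set $Z_j$, and hence within a block. So $L_Z$ is a sum of functions of the disjoint sets $O_B$, and each component has at most $c$ nodes. Step 2 uses at most $d$ marginals, and Step 3 uses at most $d2^c$.

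Finally, an observed node without parents is its own block and is never removed. If it is an ancestor of all observed nodes, the claim above shows that it is the only node left after Step 2. ∎

### D.2 Proof of Proposition 10

Fix $j\in V$. For each nonempty $A\subseteq V\setminus\{j\}$, let $\mathcal G_A$ have the edges from $A$ to $j$, a latent parent of all nodes in $V\setminus\{j\}$, and a second latent parent of all nodes in $V\setminus A$. The observed and latent parents of $j$ are d-separated.

Every $Z\ne A\cup\{j\}$ has a single block:

- If $j\notin Z$, the first latent node joins all of $Z$.
- If $j\in Z$ and some member of $A$ is missing from $Z$, that member is hidden and joins $j$ to the first latent node.
- If $j\in Z$ and $Z$ contains a node outside $A\cup\{j\}$, that node joins the two latent nodes.

These blocks are distinct for distinct $Z$, and their residual coordinates form a diffeomorphism of $\mathbb R^Z$. By Theorem 4(i), the derivatives of the functions $L_Z$ with $Z\neq A\cup\{j\}$ can jointly take any values.

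Consider tables that assign a derivative vector to every $Z$. Let $\mathcal E_A$ be the set of tables that agree with a generic model on $\mathcal G_A$, except possibly at $A\cup\{j\}$. Each $\mathcal E_A$ is semialgebraic and dense. By Lemma 12, some table belongs to all of them.

Answer the algorithm's queries from this table. Suppose it leaves two sets $A\cup\{j\}$ and $A'\cup\{j\}$ unread. It then returns the same output for a generic model on $\mathcal G_A$ and one on $\mathcal G_{A'}$, and is wrong for one of them. It must therefore read all but one of the $2^{d-1}-1$ sets $A\cup\{j\}$. Until that moment, all answers agree with a generic model on the graph of the remaining set. ∎

### D.3 Finite samples

Under Assumption 1, each marginal density has bounded derivatives of every order. From $N$ independent samples, kernel estimators of sufficiently high order estimate each required derivative at $x$ with error $o_P(N^{-1/4})$.

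Run Algorithm 1 on these estimates, treating a quantity as zero when its absolute value is below $N^{-1/4}$. The exact computation tests finitely many rational functions of the derivatives, each with a nonzero denominator at the true value. By induction over these tests, the sample computation makes the same decisions with probability tending to one. For each generic model on a separable graph, it therefore recovers the free edges consistently.
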